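# Sharp spectral bounds for clustering-based preconditioning of convex stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Cao, Laird and Zavala precondition the interior-point KKT systems of two-stage stochastic programs by keeping one scenario per cluster. Their eigenvalue bound is linear in the distortion of the clustering, and its constants change with the clusters. We replace each cluster by at most $k$ synthetic blocks. For convex problems whose constraint matrices have full-rank recourse and are fixed within each cluster, the blocks can be chosen so that the preconditioned spectrum lies in $[(1+c\Phi)^{-1},1]$. Here $c$ is an absolute constant and $\Phi$ is the largest value of $\mathcal D(\sqrt{\Lambda\theta}+\Lambda\theta)$ over the clusters, where $\mathcal D$ is a mean *squared* relative distortion, $\Lambda$ is an average contrast, $\theta=\min\{1,\log(4n)/k\}$, and $n$ bounds the second-stage dimension.

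For linear programs with barrier diagonals in $[1,\Lambda]$, this bound is worst-case optimal, up to the constant, among all choices of $k$ blocks with the original constraint matrices and positive diagonal Hessians, provided $n$ exceeds a fixed power of $2k\Lambda^2/(\Lambda-1)$. When the dimension is unrestricted, the best worst-case eigenvalue ratio in this class is exactly $(\Lambda+1)^2/(4\Lambda)$ for every $k$. For methods that only select and reweight scenarios it is exactly $\Lambda^2$.

**Keywords** Preconditioning · Interior-point · Stochastic · Clustering · Minimax bounds

## 1 Preliminaries

This paper concerns the linear algebra of interior-point (IP) methods for the problem

$$
\begin{aligned}
\min\quad & \tfrac12x_0^TQ_0x_0+d_0^Tx_0+\sum_{s\in\mathcal S}\left(\tfrac12x_s^TQ_sx_s+d_s^Tx_s\right)\\
\text{s.t.}\quad & W_0x_0=b_0,\quad T_sx_0+W_sx_s=b_s,\quad x_0\ge0,\quad x_s\ge 0,\quad s\in\mathcal S .
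\end{aligned}\tag{1}
$$

The scenario set is $\mathcal S=\{1,\dots,S\}$, and the probabilities are absorbed into $Q_s$ and $d_s$. The matrices $W_0$ and $W_s$ have sizes $m_0\times n_0$ and $m_s\times n_s$.

Let $X_s,V_s$ be the positive diagonal matrices holding the current variables and bound multipliers. Put $H_s:=Q_s+X_s^{-1}V_s$, and define $H_0$ likewise. The diagonal $\gamma_s$ of $X_s^{-1}V_s$ is the *feature* of scenario $s$. Each IP step requires solving $Kq=t$, where

$$
K:=\begin{bmatrix}K_1&&&B_1\\&\ddots&&\vdots\\&&K_S&B_S\\B_1^T&\cdots&B_S^T&K_0\end{bmatrix},\qquad
K_s:=\begin{bmatrix}H_s&W_s^T\\W_s&0\end{bmatrix},\qquad
B_s:=\begin{bmatrix}0&0\\T_s&0\end{bmatrix},\tag{2}
$$

and $K_0$ is built in the same way from $H_0,W_0$.

Let $\mathcal S_1,\dots,\mathcal S_C$ be a partition of $\mathcal S$ into clusters. We speak of the *convex data case* when:

- $Q_0$ and all $Q_s$ are positive semidefinite;
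- $W_0$ and all $W_s$ have full row rank;
- $W_s$ and $T_s$ are constant within each cluster.

This covers the convex instances of the special data case of [5], and it lets $Q_s$ vary.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $c$ denotes positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

Besides the scalar Hoeffding and Chernoff bounds, we use two known results.

*Matrix Bernstein inequality* [15, Theorem 1.4]. Let $Y_1,\dots,Y_k$ be independent, identically distributed, symmetric matrices of order $n$ with mean zero, $\|Y_j\|\le L$ and $\|\mathbb EY_j^2\|\le v$. With probability at least $1-\eta$,

$$
\Big\|\frac1k\sum_jY_j\Big\|\le\sqrt{2v\vartheta}+L\vartheta,\qquad \vartheta:=\frac{\log(2n/\eta)}k.\tag{3}
$$

*Lovász–Kneser theorem* [11]. Let $S\ge2r$. If the $r$-subsets of an $S$-set are colored with at most $S-2r+1$ colors, then two disjoint subsets have the same color.

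## 2 Clustering setting

We first compare our results with earlier ones and then define the family of preconditioners under study.

### 2.1 Related work and contributions

Cao, Laird and Zavala [5] represent cluster $i$ by one of its scenarios $c_i$. When $Q_s,W_s,T_s$ are fixed, their Theorem 1 bounds the preconditioned eigenvalues by

$$
|\lambda-1|\le\frac{c_K}{\sigma_{\min}(\bar Z)}\sum_i\sum_{s\in\mathcal S_i}\|\gamma_s-\gamma_{c_i}\|,\tag{4}
$$

where $\bar Z$ is the compressed Schur complement. Both $c_K$ and $\bar Z$ depend on the clustering, and the authors leave the control of this dependence open. Their Theorem 2 treats general data under an additional hypothesis that they test numerically.

Other guarantees come from *selecting* and reweighting scenarios. Petra and Anitescu [14] sample them at random. For convex problems, spectral sparsification [3, 6] gives relative error $\epsilon$ with $O(n_0/\epsilon^2)$ scenarios. It needs no similarity between scenarios, but gives no compression when $n_0>S$, as in the main application of [5]. Hendrikx et al. [7] show that a regularized sample of $k$ terms preconditions a least-squares Hessian of dimension $n$ and contrast $\Lambda$ to condition number $O(1+\Lambda\log n/k)$. Ivanov, Naszódi and Polyanskii [9] show that a logarithm of the dimension is in general unavoidable when selecting from bounded matrices of arbitrary rank.

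We allow blocks that are not scenarios of the problem, and obtain the following.

1. In the convex data case, Theorem 1 replaces (4) by a bound that is quadratic in the distortion, has an absolute constant, and decreases with the number of blocks.
2. Theorem 2 gives a quadratic bound for general, possibly nonconvex, data when the clusters have small radius.
3. Theorem 3 proves that Theorem 1 is worst-case optimal for linear programs of bounded contrast and polynomially large dimension. The competing blocks may have arbitrary positive diagonal Hessians, so lower bounds for selection do not apply to them. The theorem also finds the exact optimum in unrestricted dimension.
4. Theorem 4 shows that no selection rule can attain Theorem 1. In the worst case, selection has first-order error at small contrast. At large contrast its eigenvalue ratio is at least the square of ours, up to logarithmic factors.

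Several ingredients are known. Aggregation [4] and mean-based preconditioning (see [13]) are standard, and Lemma 2 applies matrix Kantorovich inequalities (see [12]). Shifting a sample to match its mean is a familiar device in simulation and scenario generation [2, 8]. The large-distortion case of Theorem 1 follows the argument of [7], so in that regime our contribution is the lower bound. The counting in Theorem 3 adapts the encoding method of Larsen and Nelson [10] and the randomized rounding of Alon and Klartag [1] to a nonlinear kernel.

### 2.2 Clustering-based preconditioner

Choose blocks $(\tilde K_j,\tilde B_j)$ of the form (2) and weights $\omega_j>0$. Given $t$, put $t_Z:=t_0-\sum_sB_s^TK_s^{-1}t_s$. The preconditioner returns the solution $q$ of

$$
\begin{bmatrix}\operatorname{blkdiag}\{\tilde K_j/\omega_j\}&\tilde B\\ \tilde B^T&K_0\end{bmatrix}
\begin{bmatrix}\cdot\\q_0\end{bmatrix}=\begin{bmatrix}0\\t_Z\end{bmatrix},\qquad K_sq_s=t_s-B_sq_0,\tag{5}
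$$

where $\tilde B$ stacks the $\tilde B_j$. The choice $(K_{c_i},B_{c_i})$ with $\omega_i=|\mathcal S_i|$ gives the preconditioner of [5]. Define

$$
Z:=K_0-\sum_sB_s^TK_s^{-1}B_s,\qquad \bar Z:=K_0-\sum_j\omega_j\tilde B_j^T\tilde K_j^{-1}\tilde B_j .
$$

Then $\bar Zq_0=t_Z$. As observed in [5], this means $q=\bar K^{-1}t$, where $\bar K$ is $K$ with $K_0$ replaced by $K_0+\bar Z-Z$.

In the convex data case, each block keeps the matrices $W,T$ of its cluster and has a Hessian $\tilde H_j\succ0$. For that cluster define

$$
M(H):=(WH^{-1}W^T)^{-1},\qquad\text{so that}\qquad z^TM(H)z=\min\{x^THx:Wx=z\}.\tag{6}
$$

By (6), $M$ is monotone, positively homogeneous and superadditive. Moreover,

$$
-B_s^TK_s^{-1}B_s=\operatorname{blkdiag}\{T^TM(H_s)T,0\}.
$$

We can therefore absorb the weights into the $\tilde H_j$. The matrices $Z$ and $\bar Z$ are obtained from $K_0$ by replacing $H_0$ with

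$$
P:=H_0+\sum_sT^TM(H_s)T\quad\text{and}\quad \bar P:=H_0+\sum_jT^TM(\tilde H_j)T,
$$

where each term uses the $W,T$ of its cluster. Both $P$ and $\bar P$ are positive definite, so $Z$ and $\bar Z$ are nonsingular.

## 3 Preconditioner properties

We begin with the standard reduction to the first stage (compare [5, Lemma 1]).

**Lemma 1** *If all $K_s$, $s\in\mathcal S$, and $\bar Z$ are nonsingular, the spectrum of $\bar K^{-1}K$ consists of unit eigenvalues and the spectrum of $\bar Z^{-1}Z$. In the convex data case, the latter consists of $2m_0$ unit eigenvalues and the eigenvalues of the pencil $(N_0^TPN_0,N_0^T\bar PN_0)$, where the columns of $N_0$ form a basis of $\ker W_0$.*

*Proof* For $\lambda\ne1$, block elimination gives

$$
\det(K-\lambda\bar K)=\det(Z-\lambda\bar Z)\prod_{s\in\mathcal S}\det((1-\lambda)K_s).
$$

In the convex data case, split the first-stage variables along $\ker W_0$ and its orthogonal complement. This shows that $\det(Z-\lambda\bar Z)$ is a nonzero constant times $(1-\lambda)^{2m_0}\det(N_0^T(P-\lambda\bar P)N_0)$. □

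We now consider the convex data case. For each cluster choose a reference matrix $R_i\succ0$ and numbers $0<\alpha_s\le\beta_s$ with

$$
\alpha_sR_i\preceq H_s\preceq\beta_sR_i,\qquad s\in\mathcal S_i .
$$

For example, if $Q_s$ is constant in the cluster, one may take $R_i=H_{c_i}$ and let $\alpha_s,\beta_s$ be the smallest and largest among $1$ and the entrywise ratios $\gamma_s/\gamma_{c_i}$. Put $\delta_s:=1-\alpha_s/\beta_s$. We define the *contrast* and the *distortion* of the cluster by

$$
\Lambda_i:=\frac{\sum_{s\in\mathcal S_i}\beta_s}{\sum_{s\in\mathcal S_i}\alpha_s},\qquad
\mathcal D_i:=\frac{\sum_{s\in\mathcal S_i}\beta_s\delta_s^2}{\sum_{s\in\mathcal S_i}\beta_s}.\tag{7}
$$

We also write $\mathcal M_i:=\sum_{s\in\mathcal S_i}M(H_s)$.

A change of variables in $x$, together with an invertible row transformation of $W$, changes every $M(H)$ by the same congruence. In the proofs we may thus use the normalization

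$$
R_i=I,\qquad WW^T=I,\qquad M(I)=I.\tag{8}
$$

**Lemma 2** *In the convex data case, represent cluster $i$ by the single Hessian $\tilde H_i=\sum_{s\in\mathcal S_i}H_s$. Then*

$$
\mathcal M_i\preceq M(\tilde H_i)\preceq(1+\Lambda_i\mathcal D_i)\mathcal M_i .
$$

*If $\beta_s/\alpha_s\le\Lambda$ throughout the cluster, the factor $1+\Lambda_i\mathcal D_i$ may be replaced by $(\Lambda+1)^2/(4\Lambda)$. Splitting a cluster never moves any ordered eigenvalue of $\bar K^{-1}K$ away from one.*

*Proof* The lower bound is superadditivity. Splitting a cluster can only decrease $\bar P$, and it preserves $\bar P\succeq P$. The last claim therefore follows from Lemma 1 and the min–max principle.

Assume (8). Taking $x=W^Tz$ in (6) gives $M(\tilde H_i)\preceq\sum_sWH_sW^T$. Since $H_s+\alpha_s\beta_sH_s^{-1}\preceq(\alpha_s+\beta_s)I$,

$$
WH_sW^T-M(H_s)\preceq(\alpha_s+\beta_s)I-\alpha_s\beta_sM(H_s)^{-1}-M(H_s).
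$$

For $t>0$, the arithmetic–geometric mean inequality gives

$$
\alpha+\beta-\frac{\alpha\beta}t-t\le\min\Big\{(\sqrt\beta-\sqrt\alpha)^2,\ \frac{(\beta-\alpha)^2}{4\alpha\beta}\,t\Big\}.
$$

Apply this to the eigenvalues of $M(H_s)$ and sum over $s$. The second term gives the factor $(\Lambda+1)^2/(4\Lambda)$. The first gives $1+\Lambda_i\mathcal D_i$, because $(\sqrt{\beta_s}-\sqrt{\alpha_s})^2\le\beta_s\delta_s^2$ and $\mathcal M_i\succeq\sum_s\alpha_sI$. □

Summation gives a second-order error, while sampling gives an error that decays with the number of blocks. The next lemma achieves both. We identify a pair $(K,B)$, with $K$ symmetric, with the matrix $A=\begin{bmatrix}K&B\\B^T&0\end{bmatrix}$, and write $\Psi(A):=-B^TK^{-1}B$.

**Lemma 3** *Let $A_s$ be such matrices of order $n$, let $\pi$ be a probability vector, and let $A_*=\sum_s\pi_sA_s$ have blocks $(K_*,B_*)$. Assume*

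$$
\|K_*^{-1}\|\le2,\qquad\|B_*\|\le1,\qquad\|A_s-A_*\|\le\rho_s\le\tfrac18 .
$$

*For $k\ge1$ and $0<\eta\le\frac12$, put $\rho^2=\sum_s\pi_s\rho_s^2$ and $\theta=\min\{1,\log(2n/\eta)/k\}$. A randomized procedure returns at most $k$ affine combinations $\tilde A_j$ of the $A_s$, with $\|\tilde A_j-A_*\|\le\frac14$, and positive weights $v_j$ of sum one, such that with probability at least $1-\eta$,*

$$
\Big\|\sum_jv_j\Psi(\tilde A_j)-\sum_s\pi_s\Psi(A_s)\Big\|\le c\rho^2\sqrt\theta .
$$

*Proof* Within distance $\frac14$ of $A_*$ we have $\|K^{-1}\|\le4$ and $\|B\|\le\frac54$. The second derivative of $\Psi$ is thus bounded there by an absolute constant. Hence the remainder $\mathcal R(\Delta):=\Psi(A_*+\Delta)-\Psi(A_*)-\Psi'(A_*)\Delta$ satisfies

$$
\|\mathcal R(\Delta)-\mathcal R(\Delta')\|\le c(\|\Delta\|+\|\Delta'\|)\|\Delta-\Delta'\|\qquad\text{for }\|\Delta\|,\|\Delta'\|\le\tfrac14.\tag{9}
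$$

Put $\Delta_s=A_s-A_*$ and $\mathcal R_*=\sum_s\pi_s\mathcal R(\Delta_s)$. Then $\sum_s\pi_s\Psi(A_s)=\Psi(A_*)+\mathcal R_*$ and $\|\mathcal R_*\|\le c\rho^2$. If $\rho=0$, or if $\theta$ exceeds a small absolute constant, it suffices to return $A_*$.

Otherwise let $w_s=2\rho^2/(\rho^2+\rho_s^2)$. Draw $s_1,\dots,s_k$ independently with probabilities $\pi_s/w_s$, which sum to one. Set

$$
v_j=\frac{w_{s_j}}{\sum_lw_{s_l}},\qquad\hat\Delta=\sum_jv_j\Delta_{s_j},\qquad\tilde A_j=A_{s_j}-\hat\Delta .
$$

Since $\|\hat\Delta\|\le\frac18$, we have $\|\tilde A_j-A_*\|\le\frac14$.

Note that $w_s\le2$, $w_s\rho_s\le\rho$ and $w_s\rho_s^2\le2\rho^2$. Under the sampling law, the three variables

$$
w_s-1,\qquad w_s\Delta_s,\qquad w_s(\mathcal R(\Delta_s)-\mathcal R_*)
$$

therefore have mean zero and norms at most $1$, $\rho$ and $c\rho^2$. Apply (3) to each with failure probability $\eta/3$. Because $\theta$ is small, we obtain $\sum_lw_{s_l}\ge k/2$, and hence

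$$
\sum_jv_j\rho_{s_j}\le2\rho,\qquad\|\hat\Delta\|\le c\rho\sqrt\theta,\qquad\Big\|\sum_jv_j\mathcal R(\Delta_{s_j})-\mathcal R_*\Big\|\le c\rho^2\sqrt\theta .
$$

The linear terms cancel because $\sum_jv_j\tilde A_j=A_*$. The error is thus $\sum_jv_j\mathcal R(\Delta_{s_j}-\hat\Delta)-\mathcal R_*$. By (9), its norm is at most $c\rho^2\sqrt\theta+c(4\rho+\|\hat\Delta\|)\|\hat\Delta\|$, which proves the claim. □

We can now prove the main upper bound. It places no restriction on the radius of the clusters.

**Theorem 1** *Consider the convex data case with $n_s\le n$ for all $s\in\mathcal S$. For $k\ge1$ and $0<\eta\le\frac12$, put*

$$
\theta=\min\Big\{1,\frac{\log(2n/\eta)}k\Big\},\qquad\Phi_i=\mathcal D_i\big(\sqrt{\Lambda_i\theta}+\Lambda_i\theta\big).
$$

*For each cluster, a randomized procedure returns at most $k$ positive definite linear combinations $\tilde H_j$ of $R_i$ and the $H_s$, $s\in\mathcal S_i$, such that with probability at least $1-\eta$,*

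$$
\mathcal M_i\preceq\sum_jM(\tilde H_j)\preceq(1+c\Phi_i)\mathcal M_i.\tag{10}
$$

*When (10) holds for all clusters, every eigenvalue of $\bar K^{-1}K$ is real and satisfies*

$$
\frac1{1+c\max_i\Phi_i}\le\lambda\le1 .
$$

*In particular, blocks with this property exist for $\theta=\min\{1,\log(4n)/k\}$.*

*Proof* The eigenvalue bound follows from (10) and Lemma 1. Existence follows by taking $\eta=\frac12$ in each cluster separately.

Fix a cluster and drop its index. Assume (8), and scale the Hessians so that $\sum_s\beta_s=1$. Put $\pi_s=\beta_s$ and $G_s=H_s/\beta_s$. Both $G_s$ and $M(G_s)$ lie between $(1-\delta_s)I$ and $I$. Consequently

$$
\mathcal M=\sum_s\pi_sM(G_s)\succeq I/\Lambda .
$$

If $\theta\ge\theta_0$, for a small absolute constant $\theta_0$, then $\Lambda\mathcal D\le\Phi/\theta_0$ and Lemma 2 applies. We therefore assume $\theta<\theta_0$, which also ensures $k\ge4$.

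*Case 1: $\mathcal D\ge\frac14$.* Draw $k-1$ scenarios from $\pi$, and let $\hat M$ be the average of their matrices $M(G_s)$. Put

$$
\Sigma=\mathcal M+64\theta I,\qquad L=(1/\Lambda+64\theta)^{-1}.
$$

The matrices $Y_s=\Sigma^{-1/2}M(G_s)\Sigma^{-1/2}$ satisfy $0\preceq Y_s\preceq LI$ and $\mathbb EY_s\preceq I$. Thus $\mathbb EY_s^2\preceq LI$. By (3), with probability at least $1-\eta$,

$$
-\epsilon\Sigma\preceq\hat M-\mathcal M\preceq\epsilon\Sigma,\qquad\epsilon:=4\sqrt{L\theta}\le\min\{\tfrac12,4\sqrt{\Lambda\theta}\}.
$$

It follows that

$$
\mathcal M\preceq\frac{\hat M+64\epsilon\theta M(R)}{1-\epsilon}\preceq(1+4\epsilon+128\Lambda\theta)\mathcal M .
$$

By homogeneity, the middle expression is a sum of $k$ matrices $M(\tilde H_j)$. Since $\mathcal D\ge\frac14$, this is (10).

*Case 2: $\mathcal D<\frac14$.* Here $1-1/\Lambda=\sum_s\pi_s\delta_s\le\sqrt{\mathcal D}<\frac12$, so $\mathcal M\succeq I/2$. Call a scenario *far* if $\delta_s>\frac1{10}$ and *near* otherwise. Give each nonempty group $\lfloor k/2\rfloor$ blocks and failure probability $\eta/2$.

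The far scenarios have total mass at most $100\mathcal D$. Sample them from their conditional law, and multiply the sample average by that mass. By (3), their contribution to $\mathcal M$ is reproduced within $c\mathcal D\sqrt\theta$.

For the near scenarios, apply Lemma 3 with their conditional law to the pairs

$$
\begin{bmatrix}G_s&W^T\\W&0\end{bmatrix},\qquad\begin{bmatrix}0\\I\end{bmatrix}.
$$

For these pairs $\Psi=M(G_s)$, and the order is at most $3n$. We check the hypotheses. Let $\bar\delta$ be the conditional mean of $\delta_s$. We may take $\rho_s=\max\{\delta_s,\bar\delta\}\le\frac1{10}$. With $G_s$ replaced by $I$, the saddle-point matrix has eigenvalues in $\{1,(1\pm\sqrt5)/2\}$. Hence $\sigma_{\min}(K_*)\ge(\sqrt5-1)/2-\frac1{10}>\frac12$.

The returned pairs keep the constraint blocks, and their Hessians are at least $(\frac9{10}-\frac14)I$. The mass of the near group times $\rho^2$ is at most $2\mathcal D$. Its contribution is therefore also reproduced within $c\mathcal D\sqrt\theta$.

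The combined approximation lies between $(1-\epsilon)\mathcal M$ and $(1+\epsilon)\mathcal M$, where $\epsilon=c\mathcal D\sqrt\theta\le\frac12$ if $\theta_0$ is small enough. Dividing all weights by $1-\epsilon$ proves (10). □

The normalization (8) is used only in the analysis. The procedure samples using $\alpha_s,\beta_s$ and forms linear combinations, so it needs no linear solves. If the Hessians and the reference share a sparsity pattern, the new blocks have it too.

To compare with (4), suppose $Q_s=Q$. Put $h=\min_s\lambda_{\min}(H_s)$ and $e_s=\|\gamma_s-\gamma_{c_i}\|_\infty/h$. We may take $R_i=H_{c_i}$ and $\beta_s=1/\alpha_s=1+e_s$, which gives $\beta_s\delta_s^2\le4e_s^2/(1+e_s)$. If the average of $e_s$ over the cluster is at most one, Jensen's inequality gives $\sum_s\alpha_s\ge|\mathcal S_i|/2$. Then

$$
\Phi_i\le2\sqrt\theta\,\Lambda_i\mathcal D_i\le\frac{16\sqrt\theta}{|\mathcal S_i|}\sum_{s\in\mathcal S_i}\min\{e_s,e_s^2\}.
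$$

Small feature distances now enter squared, and the scale $h$ does not depend on the clustering. For convex problems and these blocks, this removes the difficulty left open in [5]. The barrier parameter affects Theorem 1 only through $\Lambda_i$ and $\mathcal D_i$, although $\Lambda_i$ may grow along the iterations.

Lemma 3 also applies when all the data vary.

**Theorem 2** *Assume that $Z$ and all $K_s$, $s\in\mathcal S$, are nonsingular, that blocks in the same cluster have equal sizes, and that $n_0+m_0+n_s+m_s\le n$. Put $g_K=\max_s\|K_s^{-1}\|$ and $g_B=\max_s\|B_s\|>0$. Let $K_{(i)},B_{(i)}$ be the cluster averages, and assume*

$$
\rho_s:=g_K\|K_s-K_{(i)}\|+\|B_s-B_{(i)}\|/g_B\le\tfrac18,\qquad s\in\mathcal S_i .
$$

*With $\theta=\min\{1,\log(4n)/k\}$, there are at most $k$ weighted blocks per cluster for which*

$$
\|Z^{-1}(\bar Z-Z)\|\le\epsilon:=\frac{c\,g_Kg_B^2}{\sigma_{\min}(Z)}\sqrt\theta\sum_{s\in\mathcal S}\rho_s^2 .
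$$

*If $\epsilon<1$, then $\bar K$ is nonsingular, and for every $t$, with $q^*=K^{-1}t$,*

$$
|\lambda(\bar K^{-1}K)-1|\le\frac\epsilon{1-\epsilon},\qquad\|q_0-q_0^*\|\le\frac\epsilon{1-\epsilon}\|q_0^*\| .
$$

*Proof* In each cluster apply Lemma 3, with uniform $\pi$ and $\eta=\frac12$, to $(g_KK_s,B_s/g_B)$. Its hypotheses hold because $\sigma_{\min}(g_KK_{(i)})\ge\frac78$. Undoing the scaling multiplies $\Psi$ by $g_Kg_B^2$. Use the weights $|\mathcal S_i|v_j$ and sum the errors to obtain the first bound.

If $\epsilon<1$, a Neumann series shows that $\bar Z$ is nonsingular and $\|\bar Z^{-1}Z-I\|\le\epsilon/(1-\epsilon)$. Now use Lemma 1 and $q_0=\bar Z^{-1}Zq_0^*$. □

The second-stage errors are $q_s-q_s^*=-K_s^{-1}B_s(q_0-q_0^*)$. The quantities $g_K$, $g_B$ and $Z$ do not depend on the clustering. The radius condition takes the place of the extra hypothesis in [5, Lemma 2].

## 4 Worst-case results

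We now determine how well any $k$ blocks can perform. Fix $\Lambda>1$ and write $\delta:=1-1/\Lambda$.

A *benchmark problem of size $n$* is an instance of (1), together with an iterate, such that:

- $Q_0=Q_s=0$, $m_0=0$ and $T_s=-I$;
- $W_s=W$ has full row rank and at most $n$ columns;
- all entries of the features $\gamma_s$, $s\in\mathcal S$, lie in $[1,\Lambda]$.

The number of scenarios is arbitrary. Any such features, and any positive diagonal $H_0$, occur on a central path. Indeed, for barrier parameter $\mu$, take variables $\sqrt{\mu/\gamma}$, costs and bound multipliers $\sqrt{\mu\gamma}$, zero equality multipliers, and $b_s=Wx_s-x_0$.

The *ratio* of a preconditioner is $\lambda_{\max}(\bar K^{-1}K)/\lambda_{\min}(\bar K^{-1}K)$. For each benchmark problem, take the infimum of this ratio over all preconditioners (5) with at most $k$ blocks in total, each having the matrices $W,T$ and an arbitrary positive diagonal Hessian. Let $\kappa^*(\Lambda,k,n)$ be the supremum of these infima over benchmark problems of size $n$.

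### 4.1 Benchmark problems

Synthetic blocks have many free parameters. The next construction forces large groups of them to act as single scalars.

Let $f(x,y):=xy/(x+y)$ for $x,y\ge0$, with $f(0,0)=0$. This function is nondecreasing and 1-Lipschitz in each argument, and $\frac12\min\{x,y\}\le f(x,y)\le\min\{x,y\}$.

**Lemma 4** *Let $k\ge1$ and $0<\zeta\le1$. There is a set $\mathcal G\subset[0,\infty)$ with $|\mathcal G|\le65k\Lambda^3/\zeta^2$ for which the following holds. Let $\xi_1,\dots,\xi_N$ be $[1,\Lambda]$-valued variables on a finite uniform probability space, and put $F_{vw}=\mathbb Ef(\xi_v,\xi_w)$. There is a benchmark problem of size at most $(2Nk\Lambda/\zeta)^c$ such that, if $k$ blocks achieve ratio at most $\kappa\le\Lambda$, then some $u_1,\dots,u_N\in\mathcal G^k$ satisfy*

$$
F_{vw}-\zeta\le\hat F_{vw}:=\sum_{j=1}^kf(u_{vj},u_{wj})\le\kappa F_{vw}+\zeta\qquad\text{for all }v,w.\tag{11}
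$$

*Proof* Set

$$
\eta=\zeta/4,\qquad \Omega=2\Lambda^3/\eta,\qquad\epsilon=\eta/(4k),\qquad L=\lceil N\Omega^3/\epsilon^3\rceil .
$$

Let $\mathcal G$ consist of the multiples of $\eta/(2k)$ in $[0,\Omega]$.

*Step 1: the problem.* Form a multigraph on $\{1,\dots,N\}$ with $L$ edges for each ordered pair $(v,w)$, including $v=w$. Each vertex has $2NL$ edge ends, which we call *ports*. Choose $\ell$ with $2NL\le2^\ell<4NL$.

Each vertex receives $4^\ell$ second-stage variables, indexed by $\mathbb F_2^{2\ell}$. Let $\chi_a$, $a\in\mathbb F_2^{2\ell}$, be the orthonormal Walsh basis on these variables. Assign to the ports distinct frequencies from the set $\{(z,z^3):z\in\mathbb F_{2^\ell}\}$. This is the classical Sidon set associated with BCH codes. The sum of two distinct elements determines $z+z'$ and $zz'$, and hence the unordered pair.

For each edge, $W$ has a row equal to the sum of the Walsh vectors of its two ports. For every unassigned frequency at a vertex, $W$ has a row equal to that Walsh vector. The rows are orthogonal, and there are at most $16N^3L^2$ columns.

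The scenarios are the points of the probability space. Let $H_s$ equal $\xi_v(s)I$ on the variables of vertex $v$, and let $H_0=(S\eta/\Lambda)I$. The matrix $M_*:=\mathbb EM(H_s)$ is diagonal, with entry $F_{vw}$ on each edge of type $(v,w)$. Also $M_*\preceq\Lambda M(I)$ and $M(I)\succeq I/2$.

*Step 2: bounding the competing Hessians.* Suppose the ratio is at most $\kappa$. By splitting a block, we may assume there are exactly $k$ blocks. Since $1$ is an eigenvalue, $1\le\lambda_{\max}\le\kappa$. By Lemma 1, $P\preceq\lambda_{\max}\bar P\preceq\kappa P$. Absorbing $\lambda_{\max}/S$ into the Hessians gives

$$
M_*-\eta I\preceq\sum_jM(\tilde H_j)\preceq\kappa M_*+\eta I.\tag{12}
$$

In particular $M(\tilde H_j)\preceq2\Lambda^2M(I)$, that is, $WW^T\preceq2\Lambda^2W\tilde H_j^{-1}W^T$. Define $D_j=(\tilde H_j^{-1}+I/\Omega)^{-1}$. Then $D_j\preceq\Omega I$ and

$$
(1-\eta/\Lambda)M(\tilde H_j)\preceq M(D_j)\preceq M(\tilde H_j).
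$$

For every edge $e$ of type $(v,w)$, we conclude that

$$
F_{vw}-2\eta\le\sum_jM(D_j)_{ee}\le\kappa F_{vw}+\eta.\tag{13}
$$

*Step 3: each vertex is nearly scalar.* Fix $j$. Let $u_{vj}$ be the average diagonal entry of $D_j$ at vertex $v$. Let $G$ be the compression of $D_j$ to the Walsh vectors of all ports. It is block diagonal over the vertices, and $0\preceq G\preceq\Omega I$.

At vertex $v$, the entry $\chi_a^TD_j\chi_{a'}$ is the Fourier coefficient of the diagonal of $D_j$ at frequency $a+a'$. It equals $u_{vj}$ when $a=a'$, and each nonzero frequency occurs at most twice. With $G^0:=\operatorname{blkdiag}\{u_{vj}I\}$, Parseval's identity gives

$$
\|G-G^0\|_F^2\le2N\Omega^2 .
$$

Let $\Pi$ be the spectral projector of $G-G^0$ for the eigenvalues of modulus greater than $\epsilon$. Its rank $\varrho$ is at most $2N\Omega^2/\epsilon^2$, so $\varrho\Omega/L\le2\epsilon$. It is block diagonal and therefore commutes with $G^0$ and $G$. Writing $G^1$ for the positive part of $G^0-\epsilon I$, we have

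$$
G^2:=G^1(I-\Pi)\preceq G\preceq G^0+\epsilon I+\Omega\Pi.\tag{14}
$$

*Step 4: averaging over parallel edges.* Let $E$ be the map that adds the two port values of each edge. For a matrix $G'\succeq0$ on the ports, define $\mathsf m(G')$ by

$$
z^T\mathsf m(G')z=\min\{t^TG't:Et=z\}.
$$

By (6), $M(D_j)_{ee}=\mathsf m(G)_{ee}$. We claim that

$$
\Big|\frac1L\sum_{e\text{ of type }(v,w)}\mathsf m(G)_{ee}-f(u_{vj},u_{wj})\Big|\le4\epsilon=\frac\eta k.\tag{15}
$$

For the upper bound, let $t_e$ be the optimal split, for $G^0$, of one unit between the ports of $e$. These vectors have disjoint supports and norm at most one. Hence $\sum_e\|\Pi t_e\|^2\le\varrho$. Using them as trial vectors in (14) bounds the average by $f(u_{vj},u_{wj})+\epsilon+\varrho\Omega/L$.

For the lower bound, let $t(z)$ be a minimizer for $G^1$ chosen linearly in $z$. Optimality means $G^1t(z)\in\operatorname{range}E^T$. If $\Pi t(z)=0$, then $G^2t(z)=G^1t(z)$, so $t(z)$ is also optimal for $G^2$, with the same value. The positive semidefinite matrix $\mathsf m(G^1)-\mathsf m(G^2)$ therefore has rank at most $\varrho$. Its norm is at most $\Omega$, so its trace is at most $\varrho\Omega$. Since $\mathsf m(G)\succeq\mathsf m(G^2)$ and $\mathsf m(G^1)_{ee}\ge f(u_{vj},u_{wj})-2\epsilon$, claim (15) follows.

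Sum (15) over $j$ and use (13). Rounding all $u_{vj}$ down to $\mathcal G$ lowers each $\hat F_{vw}$ by at most $\eta$. This gives (11). □

### 4.2 Optimal compression

**Theorem 3** *Let $\Lambda>1$ and $k\ge1$.*

*(a) There is an absolute constant $c_0$ such that, if $n\ge(2k\Lambda/\delta)^{c_0}$, then*

$$
\kappa^*(\Lambda,k,n)-1\asymp\delta^2\big(\sqrt{\Lambda\theta}+\Lambda\theta\big),\qquad\theta=\min\{1,\log(4n)/k\}.
$$

*(b) We have $\displaystyle\sup_n\kappa^*(\Lambda,k,n)=\frac{(\Lambda+1)^2}{4\Lambda}$.*

*Proof* For the upper bounds, use a single cluster with $R=I$, $\alpha_s=1$ and $\beta_s=\Lambda$. Then $\mathcal D=\delta^2$, and Theorem 1 and Lemma 2 return positive diagonal Hessians with the stated ratios.

*Lower bound in (b).* The claimed value is less than $\Lambda$, so it suffices to consider $\kappa\le\Lambda$. Fix $\zeta$ and take $S=2r+|\mathcal G|^k$ scenarios. For each $r$-subset $v$ of scenarios, let $\xi_v$ equal $\Lambda$ on $v$ and $1$ elsewhere.

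If ratio $\kappa$ is achieved on the problem of Lemma 4, color $v$ by $u_v$. The Lovász–Kneser theorem gives disjoint $v,w$ with $u_v=u_w$. Thus

$$
F_{vv}-\zeta\le\hat F_{vv}=\hat F_{vw}\le\kappa F_{vw}+\zeta .
$$

As $r\to\infty$, we have $F_{vv}\to(\Lambda+1)/4$ and $F_{vw}\to\Lambda/(\Lambda+1)$. Letting $\zeta\to0$ proves (b).

*Lower bound in (a): the counting scheme.* Let $m=\lfloor n^{1/c_2}\rfloor$ and $\zeta=1/m$. Choose the absolute constant $c_2$ so that, whenever $m\ge2k\Lambda$, Lemma 4 with $N=m^3+m+1$ gives a problem of size at most $n$. By taking $c_0$ large, we can make $m$ exceed any fixed power of $2k\Lambda/\delta$. Also $\log m\asymp\log(4n)$.

Put $r_0=\lceil c_1k/\log m\rceil$, where $c_1\ge1$ is a large absolute constant. Then $r_0\asymp1/\theta$. We give two constructions. Each specifies a threshold $\kappa$, an integer $r$ with $r_0\le r\le\sqrt m$, and a probability $p$ with $1/p$ an integer.

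Let $Y_0=0$, and let $Y_1,\dots,Y_m$ be independent Bernoulli variables of mean $p$. For each $r$-subset $A$ of $\{1,\dots,m\}$, the construction also specifies a $\{0,1\}$-valued function $Y_A$ of $(Y_b)_{b\in A}$. In all cases $\xi_v=1+(\Lambda-1)Y_v$.

Fix vectors $u_0,\dots,u_m$. Call $A$ *realizable* if some $y=u_A\in[0,\infty)^k$ satisfies (11) for all pairs from $\{0,\dots,m,A\}$. Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$. In both constructions we prove the following.

> **Encoding property.** Each realizable $A$ can be encoded by $k$ bits and a vector in $\mathbb Z^k$ of $\ell_1$-norm at most $cr\log m$. A decoder that knows $u_0,\dots,u_m$ and $U$ recovers $A$ with probability at least $\frac12$. The constant does not depend on $c_1$.

There are at most $(2e(1+R/k))^k$ vectors in $\mathbb Z^k$ of $\ell_1$-norm at most $R$. Some value of $U$ works for at least half of the realizable sets. For $c_1$ large, their number is therefore at most

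$$
2\Big(\frac{cr\log m}k\Big)^k\le\tfrac12m^{r/2}\le\tfrac12\binom mr .
$$

Now choose $m^3$ sets $A$ independently and uniformly. For fixed $u_0,\dots,u_m$, all are realizable with probability at most $2^{-m^3}$. Since $|\mathcal G|\le m^3$, there are at most $m^{3k(m+1)}<2^{m^3}$ choices of these vectors in $\mathcal G^k$. For some choice of the sets, (11) thus has no solution on the grid. Lemma 4 then gives $\kappa^*\ge\kappa$.

*First construction.* Put

$$
p=\frac1{\lceil2\Lambda\rceil},\quad r=\max\{r_0,2/p\},\quad a=\frac{(\Lambda-1)^2}{2(\Lambda+1)},\quad\tau=\frac a6\sqrt{\frac pr},\quad\kappa=1+\frac\tau{48}.
$$

Then $\kappa\le\Lambda$ and $\tau\le ap/6$. Our choice of $m$ ensures $\zeta\le\tau/48$.

Let $\Gamma=\sum_{b\in A}(Y_b-p)$, and let $Y_A$ indicate the event $\Gamma>0$. The variance $\sigma^2=rp(1-p)$ is at least one, so $\mathbb E\Gamma^4\le3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|\Gamma|\ge\sigma/2$. By symmetry, for $b\in A$,

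$$
\operatorname{Cov}(Y_A,Y_b)=\frac{\mathbb E|\Gamma|}{2r}\ge\frac16\sqrt{\frac pr}.
$$

Define $C_{vw}=F_{vw}-F_{v0}-F_{0w}+F_{00}$, and define $\hat C_{vw}$ from $\hat F$ in the same way. A direct calculation gives $C_{vw}=a\,\mathbb EY_vY_w$. The number $C_*:=ap\,\mathbb EY_A$ does not depend on $A$, and for $1\le b\le m$,

$$
C_{Ab}=C_*\quad(b\notin A),\qquad C_{Ab}\ge C_*+\tau\quad(b\in A).\tag{16}
$$

Let $A$ be realizable. For a pair containing an index $b\in\{0,\dots,m\}$, we have $F\le\mathbb E\xi_b\le2$, so (11) gives $|\hat F-F|\le\tau/16$. Similarly $|\hat F_{AA}-F_{AA}|\le\Lambda\tau/16$. Consequently

$$
|\hat C_{Ab}-C_{Ab}|\le\tau/4,\qquad\hat C_{bb}\le2ap,\qquad\hat C_{AA}\le2a.\tag{17}
$$

We also have

$$
f(x,x)-2f(x,z)+f(z,z)=\frac{(x-z)^2}{2(x+z)}\ge\tfrac12(\sqrt x-\sqrt z)^2 .
$$

With entrywise square roots, (17) therefore implies

$$
\|\sqrt{u_b}-\sqrt{u_0}\|^2\le4ap,\qquad\|\sqrt y-\sqrt{u_0}\|^2\le4a.\tag{18}
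$$

For real $t$, put $\phi_{bj}(t)=f(t^2,u_{bj})-f(t^2,u_{0j})$. Then

$$
\hat C_{Ab}=\sum_j\big[\phi_{bj}(\sqrt{y_j})-\phi_{bj}(\sqrt{u_{0j}})\big].
$$

Since $|\partial_s\partial_tf(t^2,s^2)|=8|ts|^3/(t^2+s^2)^3\le1$, we have $|\phi_{bj}'|\le|\sqrt{u_{bj}}-\sqrt{u_{0j}}|$.

Choose $h>0$ with $h^2=\tau^2/(128ap\log(4m))$, so that $h^2\asymp a/(r\log m)$. Write

$$
\sqrt{y_j}=t_j+hz_j,\qquad t_j=\sqrt{u_{0j}}+h\ell_j,\qquad\ell_j\in\mathbb Z,\quad z_j\in[0,1).
$$

The code consists of the integers $\ell_j$ and the bits $\mathbf 1[U_j<z_j]$. By (18) and $k\le r\log m$,

$$
\sum_j|\ell_j|\le k+2\sqrt{ka}/h\le cr\log m .
$$

The decoder estimates $\phi_{bj}(\sqrt{y_j})$ by

$$
\phi_{bj}(t_j)+h\,\mathbf 1[U_j<z_j]\,\phi_{bj}'(t_j+hU_j).
$$

These estimates are unbiased and independent over $j$. By (18), the squared lengths of their ranges sum to at most $16h^2ap$. By Hoeffding's inequality, the resulting estimate of $\hat C_{Ab}$ errs by $\tau/4$ or more with probability at most

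$$
2\exp\big(-\tau^2/(128h^2ap)\big)=1/(2m).
$$

By (16), (17) and a union bound, comparison with $C_*+\tau/2$ recovers $A$ with probability at least $\frac12$. This proves the encoding property. Since $a\asymp\Lambda\delta^2$, $p\asymp1/\Lambda$ and $1/r\asymp\min\{\theta,1/\Lambda\}$, we obtain

$$
\kappa^*-1\ge c\,\delta^2\min\{1,\sqrt{\Lambda\theta}\}.\tag{19}
$$

*Second construction.* This one uses a group-testing pattern. Put $r=r_0$, $p=1/(2r)$ and $\kappa=\Lambda/(136r)$, and suppose $\kappa\ge2$. Let $Y_A=\prod_{b\in A}(1-Y_b)$, so that $\mathbb EY_A\ge\frac12$.

If $b\in A$, then $\min\{\xi_A,\xi_b\}=1$, so $F_{Ab}\le1$. If $1\le b\le m$ and $b\notin A$, both variables equal $\Lambda$ with probability at least $1/(4r)$, so $F_{Ab}\ge\Lambda/(8r)=17\kappa$. For realizable $A$, (11) gives $\hat F_{Ab}\le2\kappa$ and $\hat F_{Ab}\ge16\kappa$, respectively. After dividing all vectors by $4\kappa$,

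$$
\sum_j\min\{y_j,u_{bj}\}\le1\quad(b\in A),\qquad\sum_j\min\{y_j,u_{bj}\}\ge4\quad(b\notin A).\tag{20}
$$

Replace $y_j$ by $\infty$ whenever $y_j>\max_{b\in A}u_{bj}$. This preserves (20). Each remaining $y_j$ equals $\min\{y_j,u_{bj}\}$ for some $b\in A$, so the finite entries sum to at most $r$.

Put $h=1/(3\log(2m))$ and $[t]_j=h\lfloor t/h+U_j\rfloor$, with $[\infty]_j=\infty$. The code marks the infinite entries and records $[y_j]_j/h$ for the others. These integers sum to at most $r/h+k\le cr\log m$. The decoder computes

$$
\sum_j\min\{[y_j]_j,[u_{bj}]_j\}=\sum_j\big[\min\{y_j,u_{bj}\}\big]_j .
$$

This is an unbiased estimate of the sum in (20). It equals $h$ times a sum of independent $\{0,1\}$-valued variables, some of them constant. By Chernoff's bounds, comparison with $2$ misclassifies a given $b$ with probability at most $e^{-1/(3h)}=1/(2m)$. The encoding property follows, and therefore

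$$
\kappa^*-1\ge\kappa/2\ge c\Lambda\theta.\tag{21}
$$

If $\Lambda\ge272r_0$, then $\Lambda\theta\ge c$ and (21) proves (a). Otherwise $\Lambda\theta$ is bounded by an absolute constant and (19) proves (a). □

By part (b), when the dimension is unrestricted, no fixed number of blocks has a better worst case than the single summed block of Lemma 2. By part (a), the order of the error begins to improve once $k$ exceeds a constant multiple of $\log n$.

### 4.3 Scenario selection

Define $\kappa^{\rm sel}$ in the same way as $\kappa^*$, but require each compressed Hessian to be a positive multiple of a scenario Hessian. This class contains the preconditioner of [5], scenario sampling, and every rule based on sparsifying the scenario sum.

**Theorem 4** *For $\Lambda>1$ and $k\ge1$, we have $\sup_n\kappa^{\rm sel}(\Lambda,k,n)=\Lambda^2$. If $n\ge32k\Lambda$, then*

$$
\kappa^{\rm sel}(\Lambda,k,n)-1\ge c\left(\frac\delta{\sqrt k}+\frac{(\Lambda-1)^2}{k^2}\right).
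$$

*Proof* Any one scenario with weight $S$ gives eigenvalues in $[1/\Lambda,\Lambda]$. Hence $\kappa^{\rm sel}\le\Lambda^2$.

For the lower bounds take $W=I$, with one variable for each set $J$ in a family of subsets of $\mathcal S$. Its feature is $\Lambda$ on $J$ and $1$ elsewhere. Normalize the selection weights to a probability vector $w$, which has at most $k$ nonzero entries. Put $\ell=\Lambda-1$ and

$$
g(J)=\frac{1+\ell\,w(J)}{1+\ell|J|/S}.
$$

Take $H_0=(S\eta/\Lambda^2)I$. As in (12), a ratio $\kappa\le\Lambda^2$ forces $g(J)/g(J')\le(\kappa+\eta)/(1-\eta)$ for all $J,J'$ in the family. Since $\eta>0$ is arbitrary, it suffices to bound these quotients from below, uniformly in $w$.

First use all subsets. Let $J$ be the support of $w$ and $J'$ its complement. As $S\to\infty$, we have $g(J)\to\Lambda$ and $g(J')\to1/\Lambda$. This proves the first claim.

Next choose powers of two $S\in[4k\Lambda,8k\Lambda)$ and $k'\in(k,2k]$. Use the singletons, the parts of a partition into $k'$ equal parts, and both level sets of every nonconstant $\pm1$ Walsh function on $\mathcal S$. There are at most $4S\le n$ sets.

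Some singleton has weight at least $1/k$, and some part has weight zero. Their quotient is at least

$$
\frac{(1+\ell/k)(1+\ell/(2k))}{1+\ell/S}\ge1+\frac{2\ell^2}{5k^2}.
$$

Finally, $\|w\|^2\ge1/k$. By Parseval's identity, some nonconstant Walsh function $\chi$ has $t:=|w^T\chi|\ge1/\sqrt{2k}$. Its two level sets have $g=1\pm\ell t/(\Lambda+1)$, and their quotient is at least $1+\delta t$. The two estimates together give the second claim. □

For $\Lambda\le2$, selection thus has worst-case error at least $c\delta/\sqrt k$, whereas Theorem 1 gives $O(\delta^2\sqrt{\log(4n)/k})$. For $\Lambda\ge2k$, selection has worst-case ratio at least $c(\Lambda/k)^2$, whereas Theorem 1 gives $O(\Lambda\log(4n)/k)$.

## 5 Conclusions and future work

In the convex data case, synthetic blocks give the preconditioner of Cao, Laird and Zavala a spectral bound that is quadratic in the distortion and has an absolute constant. For linear programs of bounded contrast and polynomially large dimension, the bound is worst-case optimal up to that constant, and scenario selection cannot attain it.

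The lower bounds concern compressed matrices that retain $K_0$, $W$ and $T$ and use positive diagonal Hessians. They leave open signed weights, couplings between compressed blocks, and the range in which $k$ or $\Lambda$ is comparable with $n$. Our results bound eigenvalues and preconditioning errors. We have not run numerical experiments, and the effect on solution times remains to be measured.
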